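# The Minimax Regret of Online Decision Making with History-Average Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when the cost at each stage is charged to the average of the learner's last $H$ decisions. For $n$ actions and $T$ stages, Hebbar and Langbort obtained regret $O(\sqrt{TH\ln n})$ and left open whether the dependence on $H$ is tight. We show that it is not, and that for all $n\ge2$ and $1\le H\le T$ the minimax regret is, up to absolute constants,

$$\min\Big\{T,\ \sqrt{T\ln n}+H\ln n\cdot\ln^2\Big(2+\frac{T}{H\ln n}\Big)\Big\}.$$

The upper bound is attained by a deterministic algorithm that solves one convex–concave problem per stage. The matching lower bound, including the squared logarithm, comes from a recursive, nearly periodic cost sequence.

## 1 Introduction

In the classical experts problem, a learner repeatedly distributes weight over $n$ actions and then observes their costs. Over $T$ stages, the best achievable regret against a fixed action is of order $\sqrt{T\ln n}$ [Cesa-Bianchi and Lugosi, 2006]. Hebbar and Langbort [2024a] introduced a variant in which costs are charged to the average of the last $H$ decisions.

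Consider, for example, a firm that buys its supplies through $H$ staggered contracts, each lasting $H$ days. One contract expires every day, and only that contract can be moved to another supplier. The daily bill depends on the mix of all contracts in force.

The firm could run a standard learning algorithm so slowly that its contracts nearly always agree. This is in effect what the Follow-The-Adaptively-Regularized-Leader (FTARL) algorithm of Hebbar and Langbort does, and the slowdown multiplies the regret by $\sqrt H$. Their lower bound, however, is only $\Omega(H)$. This raises the question

**Q1:** *Must the length of the history horizon multiply the regret?*

If it need not, short horizons may cost nothing, which leads to

**Q2:** *Exactly how long can the horizon be before learning becomes harder than in the memoryless problem?*

### 1.1 Our Contributions and Paper Roadmap

For costs bounded by $M$, the main theorem of Hebbar and Langbort [2024a] bounds the expected regret by

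$$5MH+4M\sqrt{(T-H)(H+2)(\ln n+1)}.$$

We replace this with the minimax rate stated in the abstract, multiplied by $M$ (Theorem 6). The answer to **Q1** is therefore no. For example, with $n$ fixed and $H=\sqrt T$, the regret falls from order $T^{3/4}$ to order $\sqrt T\ln^2T$. As for **Q2**, when $n$ is fixed, regret $O(\sqrt T)$ is achievable if and only if $H=O(\sqrt T/\ln^2T)$.

Section 2 states the problem. Section 3 presents an algorithm parametrized by a quadratic form, which we call an *energy*, and proves a general regret bound for it. Section 4 designs the energy, proves the lower bound and combines the two. The appendices verify the two constructions.

### 1.2 Related Work

The problem is an instance of online convex optimization with memory [Anava et al., 2015]. Kumar et al. [2023] determined the optimal dependence on memory length for general Lipschitz losses. At our scaling their rate is $\sqrt{TH}$. Their hard losses involve a time-varying part of the window, so their lower bound does not apply to a fixed average. Later work on followers who respond to an average of past play also has a square-root dependence on the window [Hebbar and Langbort, 2024b]. We know of no earlier bound for the present problem that improves on the order $\sqrt{TH\ln n}$.

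Memory can be rewritten as delay by charging each decision for all the stages it affects; see, for example, Abdullah et al. [2026]. We use this accounting too. A generic delay of $H$ stages does force a factor $\sqrt H$ [Weinberger and Ordentlich, 2002]. Our learner avoids it because consecutive windows overlap and are revealed gradually.

Our algorithm follows the relaxation method of Rakhlin et al. [2012] and the use of concave potentials by Foster et al. [2018]. Subtracting a quadratic term inside exponential weights is familiar from second-order bounds [Cesa-Bianchi et al., 2007; Koolen and van Erven, 2015]. Our energy is a discrete, truncated form of the classical Sobolev seminorm of order $1/2$ on the circle. In the lower bound, the passage from two actions to $n$ uses the standard division into $\log_2n$ phases, as in Ben-David et al. [2009].

## 2 Problem Setup

Fix integers $n\ge2$ and $1\le H\le T$, and a bound $M>0$, all known to the learner. At stage $t$ the learner picks $v^t$ in the simplex $\boldsymbol\Delta_n$, which produces the state

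$$x^t=\frac1{\min\{t,H\}}\sum_{\tau=\max\{1,t-H+1\}}^{t}v^\tau .$$

The learner then observes $g^t\in[-M,0]^n$ and pays $\langle g^t,x^t\rangle$. In terms of the gains $r^t=-g^t/M\in[0,1]^n$, the regret is

$$\mathcal R_T=\sum_{t=1}^T\langle g^t,x^t\rangle-\min_{x\in\boldsymbol\Delta_n}\sum_{t=1}^T\langle g^t,x\rangle=M\max_i\sum_{t=1}^T\big(r^t_i-\langle r^t,x^t\rangle\big).$$

The *minimax regret* $\mathcal R^*$ is the infimum, over randomized algorithms, of the supremum of $\mathbb E[\mathcal R_T]$ over fixed cost sequences.

For $z=(z_0,\dots,z_{H-1})\in\mathbb R^H$ we write

$$\bar z=\frac1H\sum_{k=0}^{H-1}z_k,\qquad \ell(z)=\sum_{k=0}^{H-1}\frac{H-k}{H}\,z_k .$$

## 3 Going Beyond Slowly Moving Decisions

### 3.1 Preliminaries on scenarios

The decision $v^t$ is exposed to the gains at stages $t,\dots,t+H-1$. A *scenario* at stage $t$ is a matrix $w\in[0,1]^{n\times H}$ whose columns, indexed by $0,\dots,H-1$, are candidate values of these gains. Let $w_i$ be its $i$th row, and let $\bar w=(\bar w_1,\dots,\bar w_n)$.

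Given a scenario, set $\hat r^s=0$ for $s\le0$, set $\hat r^s=r^s$ for $1\le s<t$, and let $\hat r^{t+k}$ be column $k$ of $w$. Put $v^\tau=0$ for $\tau\le0$. For a candidate decision $v^t=v$, define

$$S^t_i(v,w)=\sum_{\tau=2-H}^{t}\ \frac1H\sum_{s=\tau}^{\tau+H-1}\big(\hat r^s_i-\langle v^\tau,\hat r^s\rangle\big).$$

We need three facts about this quantity. First, counting the windows that contain each stage gives

$$S^t_i(v,w)=\sum_{s=1}^{t-1}r^s_i+\ell(w_i)-\langle v,\bar w\rangle-\psi_t(w).\tag{1}$$

Here $\psi_t$ is affine and depends on neither $i$ nor $v$, and $\psi_1=0$.

Second, let $w'$ be a scenario at stage $t+1$. Let $w$ consist of the column $r^t$ followed by the first $H-1$ columns of $w'$. The windows with $\tau\le t$ agree under these two scenarios, so

$$S^{t+1}_i(v,w')=S^t_i(v^t,w)+\bar w'_i-\langle v,\bar w'\rangle.\tag{2}$$

Third, $\frac1H\sum_{\tau=s-H+1}^sv^\tau\le x^s$ coordinatewise, and gains are nonnegative. Hence the scenario $w^\circ$ with columns $r^T,0,\dots,0$ satisfies

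$$\mathcal R_T\le M\max_iS^T_i(v^T,w^\circ).\tag{3}$$

### 3.2 The Scenario-Minimax Algorithm

**Definition.** Let $\Lambda>0$ and $0<\sigma\le\Lambda^2$. A positive semidefinite quadratic form $E$ on $\mathbb R^H$ is a *$(\sigma,\Lambda)$-energy* if it has the following properties.

- **(E1)** $\ell(z)^2\le E(z)$ for all $z\in\mathbb R^H$.
- **(E2)** $E(z)\le\Lambda^2$ for all $z\in[-1,1]^H$.
- **(E3)** For all $z_0,\dots,z_H\in[-1,1]$, the vectors $z=(z_0,\dots,z_{H-1})$ and $z'=(z_1,\dots,z_H)$ satisfy
$$E(z)-E(z')\le\sigma z_0^2+\Lambda|\bar z'|.$$

We apply $E$ to differences between actions. The first two properties make the potential below concave in the scenario. The third says that much energy can be lost only when two actions have different averages over the next window. In that case the learner profits from choosing the better one.

Fix $\theta\in(0,1]$ and $\eta>0$, put $\kappa=(1+\theta)/2$, and define

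$$P_t(v,w)=\frac1{2\eta}\ln\sum_{i,j=1}^n\exp\Big(\eta S^t_i(v,w)+\eta S^t_j(v,w)-\kappa\eta^2E(w_i-w_j)\Big).\tag{4}$$

> **Algorithm 1 (Scenario-Minimax).** Given $E$, $\theta$ and $\eta$, for $t=1,\dots,T$:
> 1. Pick $v^t\in\arg\min_{v\in\boldsymbol\Delta_n}\max_{w\in[0,1]^{n\times H}}P_t(v,w)$.
> 2. Update the state $x^t$, observe $g^t$ and pay $\langle g^t,x^t\rangle$.

**Theorem 1 (Scenario-Minimax regret bound).** *If $E$ is a $(\sigma,\Lambda)$-energy and $\eta\le\theta/(6\Lambda)$, then on every cost sequence Algorithm 1 satisfies*

$$\frac{\mathcal R_T}{M}\le\frac{\ln n}{\eta}+\frac{(1+\theta)^2\eta\sigma T}{8}+\frac H2 .$$

**Proof.** Put $\epsilon=\theta^2/36$. By (E2), every scenario satisfies

$$0\le\kappa\eta^2E(w_i-w_j)\le\epsilon.\tag{5}$$

For given $t,v,w$, let $\pi$ be the probability distribution on pairs $(i,j)$ proportional to the summands in (4). Let $p$ be the distribution with $p_i\propto e^{\eta S^t_i(v,w)}$. By (5),

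$$e^{-\epsilon}p_ip_j\le\pi_{ij}\le e^{\epsilon}p_ip_j.\tag{6}$$

*Step 1: $P_t$ is concave in $w$.* Fix a scenario $w$ and a direction $Y\in\mathbb R^{n\times H}$. Write $y_i=\ell(Y_i)$ and $V=\mathbb E_\pi E(Y_i-Y_j)$. Let $E(\cdot,\cdot)$ denote the bilinear form associated with $E$.

By (1), the derivative of the $(i,j)$ exponent in direction $Y$ is

$$\eta(y_i+y_j)-2\kappa\eta^2E(w_i-w_j,\,Y_i-Y_j),\tag{7}$$

up to a term independent of $(i,j)$. Its second derivative is $-2\kappa\eta^2E(Y_i-Y_j)$. The second derivative of $2\eta P_t$ is therefore the $\pi$-variance of (7) minus $(1+\theta)\eta^2V$.

By (6) and (E1),

$$\operatorname{Var}_\pi(y_i+y_j)\le e^\epsilon\operatorname{Var}_{p\otimes p}(y_i+y_j)=e^\epsilon\,\mathbb E_{p\otimes p}(y_i-y_j)^2\le e^{2\epsilon}V.$$

By Cauchy–Schwarz for $E$, together with (5) and $\kappa\le1$, the second term of (7) has second moment at most $4\epsilon\eta^2V$. The variance of (7) is thus at most

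$$(e^\epsilon+2\sqrt\epsilon)^2\eta^2V\le(1+0.4\,\theta)^2\eta^2V\le(1+\theta)\eta^2V.$$

This proves concavity.

By (1), $P_t$ is also affine in $v$. It is continuous and both domains are compact and convex, so the minimax theorem [Sion, 1958] gives

$$U_t:=\max_wP_t(v^t,w)=\max_w\min_vP_t(v,w).\tag{8}$$

*Step 2: $U_t$ grows slowly.* Fix a scenario $w'$ at stage $t+1$, and let $w$ be as in (2). Let $v$ put all its weight on an action maximizing $\bar w'_i$. The gaps $\gamma_i=\langle v,\bar w'\rangle-\bar w'_i$ are nonnegative, so $|\bar w'_i-\bar w'_j|\le\gamma_i+\gamma_j$.

By (2) and (E3), the $(i,j)$ exponent of $P_{t+1}(v,w')$ exceeds that of $P_t(v^t,w)$ by at most

$$-\eta(\gamma_i+\gamma_j)+\kappa\eta^2\Lambda(\gamma_i+\gamma_j)+c_{ij},\qquad\text{where } c_{ij}=\kappa\eta^2\sigma(r^t_i-r^t_j)^2.$$

Since $\kappa\eta\Lambda\le1$, this is at most $c_{ij}$. Also $0\le c_{ij}\le\epsilon$, because $\sigma\le\Lambda^2$. Taking $\pi$ and $p$ at $(t,v^t,w)$, we obtain

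$$P_{t+1}(v,w')-P_t(v^t,w)\le\frac{\ln\mathbb E_\pi e^{c_{ij}}}{2\eta}\le\frac{e^{\epsilon}\,\mathbb E_\pi c_{ij}}{2\eta}\le\frac{e^{2\epsilon}\kappa\eta\sigma}{2}\,\mathbb E_{p\otimes p}(r^t_i-r^t_j)^2 .$$

The last expectation is twice the variance of a $[0,1]$-valued variable, so it is at most $1/2$. Moreover $e^{2\epsilon}\le1+\theta$. As $w'$ was arbitrary, (8) yields

$$U_{t+1}\le U_t+\frac{(1+\theta)^2\eta\sigma}8.$$

*Step 3: the endpoints.* At stage 1, given $w$, let $v$ maximize $\langle v,\bar w\rangle$. Then (1) gives $S^1_i(v,w)\le\ell(w_i)-\bar w_i\le H/2$. By (8), $U_1\le(\ln n)/\eta+H/2$.

At stage $T$, keeping a single diagonal term of (4) shows that $P_T\ge\max_iS^T_i$. By (3), $\mathcal R_T\le MU_T$. Summing the bound of Step 2 completes the proof. ∎

## 4 Scenario-Minimax for Average Dependent Costs

### 4.1 Designing the Energy

Fix an integer $L\ge1$ and put $h_j=\lceil H/2^j\rceil$ for $0\le j\le L$. For $z\in\mathbb R^H$, place the partial sums $W_u=z_0+\dots+z_u$, $0\le u<H$, around a circle. For $1\le h\le H$, measure their oscillation at scale $h$ by

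$$E_h(z)=\frac1{h^2}\sum_{m=1}^{h-1}\sum_{u=0}^{H-1}\big(W_{(u+m)\bmod H}-W_u\big)^2 .$$

If $\bar z'=0$ in (E3), passing from $z$ to $z'$ only rotates the circle and adds a constant. This leaves $E_h$ unchanged. We combine $L$ scales and treat the finer ones directly:

$$E(z)=(1+\theta)\,h_L\sum_{k=0}^{h_L-1}z_k^2+\frac{2L}{\theta}\sum_{j=0}^{L-1}E_{h_j}(z).\tag{9}$$

**Lemma 2.** *The form (9) is a $(\sigma,\Lambda)$-energy with $\sigma=(1+\theta)h_L$ and $\Lambda=4L^2H/\theta$.*

The proof is in Appendix A. One factor of $L$ comes from Cauchy–Schwarz across scales, and the other from adding up the changes of all scales. We show next that both are needed.

### 4.2 The Price of a Long Horizon

Write

$$B=\min\Big\{T,\ \sqrt{T\ln n}+H\ln n\cdot\ln^2\Big(2+\frac{T}{H\ln n}\Big)\Big\}.$$

**Theorem 3.** *There is an absolute constant $c>0$ such that $\mathcal R^*\ge cMB$ for all $n\ge2$ and $1\le H\le T$.*

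A *signal of length $m$* is a random sequence $(z_t)_{t\in\mathbb Z}$ in $[-1,1]$ that vanishes outside $\{1,\dots,m\}$, together with a filtration $(\mathcal F_t)$ to which it is adapted. Its *value* is

$$\operatorname{val}(z)=\mathbb E\Big|\sum_tz_t\Big|-\frac1H\sum_{\tau\in\mathbb Z}\mathbb E\,\Big|\mathbb E\big[z_\tau+\dots+z_{\tau+H-1}\mid\mathcal F_{\tau-1}\big]\Big|.\tag{10}$$

The first term measures the advantage of hindsight. The second bounds what the learner can gain by predicting windows.

**Lemma 4.** *Let $z$ be a signal of length $m$. If $2^K\le n$ and $H-1+Km\le T$, then $\mathcal R^*\ge\frac12MK\operatorname{val}(z)$.*

**Proof.** Place independent copies $z^{(1)},\dots,z^{(K)}$ on disjoint blocks of $m$ stages within $\{H,\dots,T\}$. Assign signs $\chi_{i1},\dots,\chi_{iK}$ to each action $i$ so that every sign vector occurs. Set

$$r^t_i=\frac12\Big(1+\sum_k\chi_{ik}z^{(k)}_t\Big).$$

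All copies vanish before stage $H$, so

$$\frac{2\mathcal R_T}{M}=\sum_{k=1}^K\bigg(\Big|\sum_tz^{(k)}_t\Big|-\frac1H\sum_{\tau=1}^T\Big(\sum_iv^\tau_i\chi_{ik}\Big)\sum_{s=\tau}^{\tau+H-1}z^{(k)}_s\bigg).$$

Fix $k$, and condition on the other copies and on the learner's randomness. The coefficient $\sum_iv^\tau_i\chi_{ik}$ lies in $[-1,1]$ and is then determined by the values of $z^{(k)}$ before stage $\tau$. The $k$th summand therefore has expectation at least $\operatorname{val}(z)$. Some fixed realization of the costs has expected regret at least this average. ∎

Two elementary signals, with their natural filtrations, will be useful.

- **(a)** Take $m$ independent fair signs. The second term of (10) vanishes. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}$ for their sum $Y$, so the value is at least $\sqrt{m/3}$.
- **(b)** Repeat one fair sign $H$ times. The value is $H-(H-1)/2\ge H/2$.

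The squared logarithm comes from a third signal, constructed in Appendix B.

**Proposition 5.** *There are absolute constants $c_0>0$ and $D_0\ge1$ with the following property. For every integer $D\ge D_0$ with $2^{D+1}\le H$, there is a signal of length $16^DH$ and value at least $c_0D^2H$.*

**Proof of Theorem 3.** We write $\gtrsim$ and $\asymp$ for comparisons up to absolute constants.

*Case $T\le4H$.* Put $m=\lceil T/4\rceil$ and draw a fair sign $\xi$. All gains equal $1/2$ until stage $T-m$. Afterwards, action 1 gains $(1+\xi)/2$ and every other action gains $(1-\xi)/2$.

At stage $t=T-m+1+k$, only $k$ decisions can depend on $\xi$. Each has weight at most $1/\min\{t,H\}\le4/T$ in $x^t$. Hence

$$\frac{2\,\mathbb E[\mathcal R_T]}{M}\ge m-\frac4T\cdot\frac{m(m-1)}2\ge\frac m2\ge\frac T8 .$$

*Case $T>4H$.* Put

$$K=\min\{\lfloor\log_2n\rfloor,\lfloor T/(2H)\rfloor\},\qquad m=\lfloor T/(2K)\rfloor,\qquad \rho=m/H\ge1.$$

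Then $H-1+Km\le T$. We claim that some signal of length at most $m$ has value $\gtrsim H\ln^2(2+\rho)$. Let $D=\lfloor\log_{16}\rho\rfloor$.

- If $D<D_0$, then $\rho$ is bounded and signal (b) suffices.
- If $D\ge D_0$ and $2^{D+1}\le H$, use Proposition 5.
- If $2^{D+1}>H$, then $H<2\rho^{1/4}$. Thus $\sqrt m=H\sqrt{\rho/H}\gtrsim H\rho^{3/8}$, and signal (a) suffices.

Applying Lemma 4 to the better of this signal and signal (a) gives

$$\mathcal R^*\gtrsim MK\big(\sqrt m+H\ln^2(2+\rho)\big).$$

If $K=\lfloor T/(2H)\rfloor$, the right side is $\gtrsim MT$. Otherwise $K\asymp\ln n$, $Km\asymp T$ and $\rho\asymp T/(H\ln n)$, so it is $\gtrsim MB$. ∎

### 4.3 Regret Analysis

**Theorem 6 (Main result).** *Let $n\ge2$, $1\le H\le T$ and $\theta\in(0,1]$. Run Algorithm 1 with the energy (9) and*

$$L=\Big\lceil\log_2\Big(2+\frac T{H\ln n}\Big)\Big\rceil,\qquad\eta=\min\bigg\{\sqrt{\frac{8\ln n}{(1+\theta)^3h_LT}},\ \frac{\theta^2}{24L^2H}\bigg\}.$$

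*Then, on every cost sequence,*

$$\mathcal R_T\le(1+2\theta)\,M\sqrt{\frac{T\ln n}{2}}+\frac{25}{\theta^2}\,ML^2H\ln n.\tag{11}$$

*Consequently, $cMB\le\mathcal R^*\le CMB$ for absolute constants $c,C>0$.*

**Proof.** With $\Lambda$ as in Lemma 2 we have $\eta\le\theta/(6\Lambda)$, so Theorem 1 applies. Bounding $1/\eta$ by the sum of the reciprocals of its two candidate values gives

$$\frac{\mathcal R_T}M\le(1+\theta)^{3/2}\sqrt{\frac{h_LT\ln n}2}+\frac{24}{\theta^2}L^2H\ln n+\frac H2 .$$

The choice of $L$ ensures that $h_LT\le T+2^{-L}HT\le T+H^2\ln n$. Since $(1+\theta)^{3/2}\le\min\{1+2\theta,\,2\sqrt2\}$, the first term is at most

$$(1+2\theta)\sqrt{\frac{T\ln n}2}+2H\ln n.$$

As $L\ge2$, we have $2H\ln n+H/2\le L^2H\ln n$. This proves (11). The last assertion follows from (11) with $\theta=1$, the trivial bound $\mathcal R_T\le MT$, and Theorem 3. ∎

We add three comments.

*Size of the improvement.* Put $\rho=T/(H\ln n)$. The ratio of our rate to $\sqrt{TH\ln n}$ is $O\big(H^{-1/2}+\rho^{-1/2}\ln^2(2+\rho)\big)$. By Theorem 3, sublinear regret requires $\rho\to\infty$. The ratio therefore tends to zero whenever $H\to\infty$ and sublinear regret is possible.

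*Computation.* Each stage is a convex–concave problem in $n(H+1)$ variables with an explicit smooth objective. Solving it to accuracy $1/T$ adds at most $1/T$ per stage in the proof of Theorem 1, and hence at most $M$ to the regret. Standard convex programming does this in polynomial time, though more slowly than a step of FTARL.

*Convex costs.* The bound holds for every sequence, so it also covers convex stage costs $l^t(x^t)$ with subgradients in $[-M,M]^n$. Feed the algorithm a subgradient at $x^t$, with $M$ subtracted from each coordinate. Then (11) holds with $2M$ in place of $M$.

Finally, short horizons do not even affect the leading constant.

**Corollary 7.** *Fix $n$, and let $T\to\infty$ with $H=H(T)$. Then $\mathcal R^*=O(M\sqrt T)$ if and only if $H=O(\sqrt T/\ln^2T)$. If $H=o(\sqrt T/\ln^2T)$, Algorithm 1 can be tuned so that*

$$\mathcal R_T\le(1+o(1))\,M\sqrt{(T/2)\ln n}.$$

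**Proof.** By Theorem 6, the first condition is equivalent to $H\ln^2(2+T/H)=O(\sqrt T)$. This condition and the stated condition on $H$ both force $H=O(\sqrt T)$. In that range $\ln(2+T/H)\asymp\ln T$, so they are equivalent. For the second claim, let $\theta\to0$ sufficiently slowly in (11). ∎

This constant is the one attained by exponential weights without memory [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2].

## 5 Conclusions & Future Work

We have determined the minimax regret with history-average dependent costs, up to absolute constants and for all $T$, $H$ and $n$. The history horizon contributes an additive term that is linear in $H$ up to a squared logarithm, and that logarithm cannot be removed.

Our algorithm uses the exact value of $H$. Hebbar and Langbort [2024a] also treat a learner who knows only an upper bound on $H$, and we do not improve that result. The optimal rate in that setting remains open. It would also be useful to find a closed-form update and to treat unequal averaging weights.

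## Appendix A. Proof of Lemma 2

The form (9) is a sum of squares, and $\sigma\le2H\le\Lambda^2$.

**Property (E1).** Let $A_h$ be the mean of $W_0,\dots,W_{h-1}$, so that $\ell(z)=A_H$. We claim that for $h/2\le h'\le h$,

$$(A_h-A_{h'})^2\le\frac1h\sum_{u<h}(W_u-A_h)^2=\frac1{h^2}\sum_{u<u'<h}(W_{u'}-W_u)^2\le E_h(z).$$

Only the first inequality needs justification, and it is trivial if $h'=h$. Otherwise, the mean of $W_{h'},\dots,W_{h-1}$ differs from $A_h$ by $\frac{h'}{h-h'}|A_{h'}-A_h|\ge|A_{h'}-A_h|$. Jensen's inequality on each of the two groups $u<h'$ and $u\ge h'$ now gives the claim.

Next, $A_h=\sum_{k<h}\frac{h-k}hz_k$, so $A_h^2\le h\sum_{k<h}z_k^2$. Since $h_0=H$ and $h_j/2\le h_{j+1}\le h_j$, telescoping and Cauchy–Schwarz give

$$\ell(z)^2\le(1+\theta)A_{h_L}^2+\Big(1+\frac1\theta\Big)L\sum_{j<L}(A_{h_j}-A_{h_{j+1}})^2\le E(z).$$

**Property (E2).** Fix $m$ in the definition of $E_h$. There are $H-m$ terms that do not wrap around the circle, each at most $m^2$. The other $m$ terms are each at most $(H-m)^2$. Their total is at most $Hm(H-m)\le H^2m$. Hence $E_h(z)\le H^2/2$, and

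$$E(z)\le2H^2+L^2H^2/\theta\le\Lambda^2.$$

**Property (E3).** Put $W_H=z_0+\dots+z_H$ and $J=W_H-W_0=H\bar z'$. Up to a rotation and an additive constant, the circle of $z'$ is obtained from that of $z$ by replacing $W_0$ with $W_H$.

For each $m$, this changes only the terms $u=0$ and $u=H-m$. Let $\alpha=W_m-W_0$ and $\beta=W_H-W_{H-m}$, so that $|\alpha|,|\beta|\le m$. The sum of these two terms decreases by

$$\alpha^2+(\beta-J)^2-(\alpha-J)^2-\beta^2=2J(\alpha-\beta)\le4m|J|.$$

Summing over $m<h$ gives $E_h(z)-E_h(z')\le2|J|$. The first term of (9) decreases by at most $(1+\theta)h_Lz_0^2$. Altogether,

$$E(z)-E(z')\le\sigma z_0^2+\frac{4L^2}{\theta}|J|=\sigma z_0^2+\Lambda|\bar z'|.\qquad∎$$

## Appendix B. Proof of Proposition 5

A signal with period $H$ and zero sum over a period gives the learner nothing. We modify such a signal gradually. Mean-zero modifications remain useless to the learner and make the total sum fluctuate, but they eventually drive the entries to $\pm1$. Predictable modifications restore room for fluctuation, at a price. In the construction below, each predictable modification serves all $D$ scales, and the fluctuations at different scales share a common sign. Each of these features contributes a factor $D$.

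### B.1 Building a signal from moves

A *pattern* is a vector $s\in[-1,1]^H$ with $\sum_{k=1}^Hs_k=0$. Divide time into periods of $H$ stages and start from $s^0=0$. In period $q$, one *move* changes the pattern from $s^{q-1}$ to $s^q$.

Let $\mathcal G_q$ be generated by the randomness in the first $q$ moves. The kind of move $q$ and its *split* $p\in\{0,\dots,H-1\}$ are $\mathcal G_{q-1}$-measurable. At position $k$ of period $q$, the signal equals $s^{q-1}_k$ if $k\le p$ and $s^q_k$ if $k>p$. The filtration at that position is $\mathcal G_{q-1}$ or $\mathcal G_q$, respectively. There are two kinds of move.

- A *fair* move satisfies $\mathbb E[s^q\mid\mathcal G_{q-1}]=s^{q-1}$. Its *price* is zero.
- A *planned* move has split $0$, and $s^q$ is $\mathcal G_{q-1}$-measurable. Its price is $\frac1H\sum_{u=1}^H\big|\sum_{k<u}(s^q_k-s^{q-1}_k)\big|$.

We use a bounded number of moves, ending at the zero pattern. All earlier and later periods count as planned moves that keep the pattern at zero.

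**Claim 8.** *The term subtracted in (10) is at most the expected total price.*

**Proof.** Let $d^q=s^q-s^{q-1}$ for a planned move and $d^q=0$ for a fair one. Consider the window starting at position $u$ of period $q$, and let $p$ be the split of that period. Given $\mathcal G_q$, the sum over this window has expectation

$$\sum_{k=1}^Hs^q_k+\sum_{u\le k\le p}(s^{q-1}_k-s^q_k)+\sum_{k<u}d^{q+1}_k .$$

The first sum is zero. The second is empty unless $u\le p$. In that case the move is fair and the information available before the window is $\mathcal G_{q-1}$, so this sum has conditional mean zero.

The information available before the window is always contained in $\mathcal G_q$. By Jensen's inequality, the window contributes at most $\frac1H\mathbb E\big|\sum_{k<u}d^{q+1}_k\big|$. Summing over $u$ and $q$ proves the claim. ∎

### B.2 The recursive construction

Put $\delta=\lfloor H/2^{D+1}\rfloor\ge1$ and $\omega_j=2^{D-j}\delta$ for $0\le j\le D$. Then $H/4\le\omega_0\le H/2$.

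A *cell of level $j$* is an interval of $2\omega_j$ positions. For $j<D$ it has four quarters of length $\omega_{j+1}$. It contains three cells of level $j+1$: *left* (quarters 1 and 2), *middle* (quarters 2 and 3) and *right* (quarters 3 and 4).

We describe a pattern on a cell by its values on the halves or the quarters, writing $\pm$ for $\pm1$. We define two routines with the following net effects on their cell:

$$\mathrm{Up}:(0,0)\to(+,-),\qquad\mathrm{Down}:(-,+)\to(0,0).$$

**Down at level $j<D$.** Call Down(middle), Up(middle), Down(left) and Down(right), in this order. The quarters evolve as

$$(-,-,+,+)\to(-,0,0,+)\to(-,+,-,+)\to(0,0,-,+)\to(0,0,0,0).$$

**Up at level $j<D$.** The call has a parameter $a\in[-1,1]$, initially $0$. During steps 1 and 2, the pattern equals $a$ on the first quarter and $-a$ on the fourth.

1. Call Up(middle). While that subcall runs, the present call is *live* as long as $|a|<1$, and its parameter is changed by the shakes defined below. When the subcall ends, the quarters are $(a,+,-,-a)$.
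2. Make a fair move with split $0$ that sets $a$ to $\pm1$ with probabilities $(1\pm a)/2$.
3. If $a=1$, stop. Otherwise call Down(left), Down(right), Up(left), Up(right), Down(middle) and Up(middle). After the second, fourth, fifth and sixth of these calls, the quarters are
$$(0,0,0,0),\quad(+,-,+,-),\quad(+,0,0,-),\quad(+,+,-,-).$$

**Either routine at level $D$ (a leaf).**

1. Produce the required net effect by a planned move. The change is $(+,-)$ in both cases, so the price is $\delta^2/H$.
2. Make a *shake*. This is a fair move whose split is the last position of the left half of the leaf's cell. Draw a fresh fair sign $\xi$. For each live ancestor, of level $j$ say, add $\xi\delta/\omega_{j+1}$ to its parameter.

These routines are well defined. A parameter at level $j$ is a multiple of $\delta/\omega_{j+1}=2^{-(D-j-1)}$ and freezes at $\pm1$, so it stays in $[-1,1]$. Every change to the pattern has zero sum.

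The cell of a running call lies in the middle cell of each live ancestor, while that ancestor's parameter affects only its outer quarters. Ancestors therefore never disturb the cell of a running call. The stated net effects follow by induction from the leaves. It also follows that, given the past at the start of a call, the law of its internal evolution depends only on its type and level.

The signal consists of $N$ repetitions of the following, where $N$ is chosen in B.4. Call Up on the level-0 cell $\{1,\dots,2\omega_0\}$, and then return to the zero pattern by a planned move, whose price is $\omega_0^2/H$.

### B.3 Counting leaves and live calls

**Claim 9.** *The number $Z$ of leaves in a call of level $j$ satisfies $\mathbb EZ=4^{D-j}$ and $\mathbb EZ^2\le5\cdot16^{D-j}$.*

**Proof.** We use induction from $j=D$, where $Z=1$. The parameter of an Up call is a martingale that starts at $0$ and ends at $\pm1$. The call thus makes one subcall or seven, each with probability $1/2$. A Down call makes four. With $\mu=4^{D-j-1}$, both cases give $\mathbb EZ=4\mu$.

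Let $Z_i$ count the leaves of the $i$th subcall, with $Z_i=0$ if that subcall is not made. Then $\mathbb EZ_i^2\le5\mu^2$. For $i<i'$, conditioning on the past before subcall $i'$ gives $\mathbb E[Z_iZ_{i'}]\le\mu^2$. Hence $\mathbb EZ^2\le(35+42)\mu^2\le5(4\mu)^2$. ∎

**Claim 10.** *An Up call of level $j<D$ is live in at least $4^{D-j-1}/7$ shakes in expectation.*

**Proof.** Let $\lambda$ count these shakes, and let $Z_1$ count the leaves of the first subcall. Put $\mu=4^{D-j-1}$ and $y=\mathbb E\lambda/\mu$.

Each of the $\lambda$ shakes changes $a$ by a fair step of size $\mu^{-1/2}$. Therefore $\mathbb Ea^2=y$ at the end of the first subcall. If $\lambda<Z_1$, then $|a|=1$ at that time, so $\mathbb P(\lambda<Z_1)\le y$. By Cauchy–Schwarz and Claim 9,

$$\mu=\mathbb EZ_1\le\mathbb E\lambda+\mathbb E\big[Z_1\mathbf 1\{\lambda<Z_1\}\big]\le\big(y+\sqrt{5y}\big)\mu .$$

Since $1/7+\sqrt{5/7}<1$, we conclude that $y\ge1/7$. ∎

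### B.4 Bounding the value

Now let $Z$ count the leaves in all $N$ repetitions. By Claim 9, $\mathbb EZ=N4^D$ and $\mathbb EZ^2\le5N^216^D$. The expected total price is

$$\frac{N(4^D\delta^2+\omega_0^2)}H=\frac{2N\omega_0^2}H\le N\omega_0.\tag{12}$$

Let $\xi_\nu$ be the sign of the $\nu$th shake, and let $k_\nu\le D$ be the number of calls that are live when it begins. One repetition contains $4^j$ calls of level $j$ in expectation, and every non-leaf call makes at least one Up subcall. A repetition thus contains at least $4^{j-1}$ Up calls of level $j$ in expectation, which also holds for $j=0$. Claim 10 gives

$$\mathbb E\sum_{\nu=1}^Zk_\nu\ge N\sum_{j=0}^{D-1}4^{j-1}\cdot\frac{4^{D-j-1}}7=\frac{ND4^D}{112}.$$

Consider $Y=\sum_tz_t$. A period with split $0$ displays a single pattern and contributes zero. In a shake, the first quarter of each live ancestor lies before the split, and its fourth quarter lies after the split. Each live ancestor therefore adds $-\xi_\nu\delta$ to the sum over that period. Thus

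$$Y=-\delta\sum_{\nu=1}^Zk_\nu\xi_\nu .$$

Both $k_\nu$ and the event $\{Z\ge\nu\}$ are determined before $\xi_\nu$ is drawn, so this is a sum of martingale differences. By Cauchy–Schwarz,

$$\mathbb EY^2=\delta^2\,\mathbb E\sum_{\nu=1}^Zk_\nu^2\ge\frac{\delta^2\big(\mathbb E\sum_\nu k_\nu\big)^2}{\mathbb EZ}\ge\frac{ND^2\omega_0^2}{112^2}.$$

Burkholder's inequality [Burkholder, 1966] states that martingale differences $X_\nu$ satisfy $\mathbb E(\sum X_\nu)^4\le C_4\,\mathbb E(\sum X_\nu^2)^2$ for an absolute constant $C_4$. Hence

$$\mathbb EY^4\le C_4\delta^4D^4\,\mathbb EZ^2\le5C_4N^2D^4\omega_0^4 .$$

By Hölder's inequality, there is an absolute constant $c_1\in(0,1]$ such that

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge c_1\sqrt N\,D\,\omega_0 .$$

Take $D_0=\lceil2/c_1\rceil$ and $N=\lfloor c_1^2D^2/4\rfloor$. For $D\ge D_0$ we have $N\ge c_1^2D^2/8$ and $c_1D\ge2\sqrt N$. Claim 8 and (12) now yield

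$$\operatorname{val}(z)\ge2N\omega_0-N\omega_0\ge\frac{c_1^2}{32}D^2H .$$

It remains to bound the length. A leaf makes two moves, and any other call makes at most seven subcalls and one move of its own. A repetition therefore uses at most $2\cdot8^D+1\le3\cdot8^D$ periods. Since $3N\le3D^2/4\le2^D$, the signal fits in $16^D$ periods. ∎
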